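\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ELBO}{\operatorname{ELBO}}

\title{On the Absence of Plateaus in Natural Gradient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

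\begin{document}
\maketitle

\begin{abstract}
This article determines the speed of natural gradient learning on models with singularities. In 1998, Amari suggested that the natural gradient may remove the plateaus of neural network training. We give this suggestion a precise form and prove it for every model on a finite state space that can be defined with arithmetic operations, inequalities and the exponential function. For a random target, the expected time during which the natural gradient has norm above $\eps$ is $O(\ln(1/\eps))$, even if the worst initial point is chosen after the target is known. This order is optimal and is the same for all types of singularities. Near every realizable target, however singular, the Kullback-Leibler divergence decays like a constant times $e^{-2t}$, and a sample of size $n$ is fitted in expected time $O(\ln n)$. In cylindrical models, the natural gradient of the evidence lower bound (ELBO) inherits these properties. In sigmoid belief networks it retains plateaus, even with exact recognition.
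\end{abstract}

\noindent{\bf Keywords:} Natural gradient, plateau phenomenon, singular models, evidence lower bound, o-minimal geometry

\section{Introduction}

Hidden units make a network expressive, but they can also make it slow to train. The loss often stays almost constant for a long time before it drops again. For perceptrons, \citet{fukumizu2000} traced these \emph{plateaus} to the smaller networks contained in a given one. A critical point of a smaller network produces whole lines of critical points of the larger network, and parts of these lines can attract the Euclidean gradient flow. In the space of distributions, the smaller networks typically appear as singular points of the model.
\medskip

\citet{amari1998} suggested that plateaus may disappear, or become less serious, if the gradient is taken with respect to the Fisher-Rao metric. This has become one of the main arguments for the natural gradient \citep[see, for example,][]{ay2020}. It is supported by calculations from statistical mechanics \citep{rattray1998} and by local analyses of particular singularities \citep{amari2006,cousseau2008,amari2018}. Exponential convergence is known in situations where singularities play no role, such as the full simplex \citep{fujiwara1995,datar2025} or wide networks whose Jacobian keeps full rank \citep{zhang2019}. For certain singular optima, fast local convergence has been obtained with adaptive step sizes \citep{davis2024,wang2026}. For general models, the theory of \citet{kurdyka1998} shows that gradient curves have finite length. This bounds the time spent at gradient norm above $\eps$ by $O(1/\eps)$, and better bounds depend on a {\L}ojasiewicz exponent that is usually unknown. We know of no earlier theorem that confirms Amari's suggestion for arbitrary singularities.
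\medskip

Our starting point is the work of \citet{ay2025}. They consider a model $\cM$ for visible and hidden units and its image $\cM_V$ on the visible units. If $\cM$ is \emph{cylindrical}, they prove that the natural gradient of the evidence lower bound (ELBO) on $\cM$ projects to the natural gradient of the evidence on $\cM_V$. Their analysis excludes singular points, and they ask how cylindricity affects the speed of learning. This question has two parts.
\begin{enumerate}
\item How fast is the natural gradient on $\cM_V$, once its singular points are taken into account? This is Amari's problem.
\item How much of that speed remains when the evidence is replaced by the ELBO?
\end{enumerate}

We answer the first question for all \emph{tame} models, a class that contains the usual neural networks and graphical models with finitely many states. Our main result, Theorem~\ref{main}, states that for a random target the natural gradient flow spends an expected time $O(\ln(1/\eps))$ at gradient norm above $\eps$, from the worst initial point. The flow on the full simplex needs the same order of time. For almost every target, every trajectory converges exponentially fast, and a perceptron spends only bounded time near smaller networks that cannot fit the target (Theorem~\ref{generic} and Corollary~\ref{perceptron}).

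Realizable targets often form a null set, so we treat them separately. Every trajectory that starts close enough to such a target $p^\ast$ satisfies
\[
 \sigma(t)=p^\ast+e^{-t}A+o(e^{-t}),
\]
whatever the singularity at $p^\ast$ (Theorem~\ref{universal}). If $p^\ast$ is known only through $n$ samples, learning takes expected time $O(\ln n)$ (Theorem~\ref{samples}). As to the second question, cylindrical models inherit all of this. In contrast, the conclusion of Theorem~\ref{main} fails for the ELBO in every layered sigmoid belief network in which two visible units share a parent (Theorem~\ref{elbo}).
\medskip

The proof of the main result rests on a property of the Fisher-Rao metric. The norm of the natural gradient in $p$ is the distance from the target to the nearest target for which $p$ is critical. This identity involves no constant that could deteriorate near a singularity. Slow learning therefore requires the target to lie close to certain hypersurfaces, and the probability of this can be estimated without knowing what the singularities look like.

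Several of our tools are classical. The measure of nearly critical values was studied by \citet{yomdin1983}. The comparison of gradient curves with one definable curve comes from \citet{kurdyka1998} and \citet{dacunto2021}. Volumes of tubes were used by \citet{demmel1988} to bound the probability of ill-conditioned problems. Qualitative non-degeneracy for generic data is known from stratified Morse theory \citep{goresky1988} and from \citet{dil2016}. The new estimate is that the values taken where the gradient norm is at most $\lambda$ have \emph{expected} measure $O(\lambda^2)$, whereas the general bound is $O(\lambda)$.
\medskip

Section~\ref{setting} defines the natural gradient flow on a singular model, and Section~\ref{prelim} collects the geometric tools. Section~\ref{plateaus} proves the main result. Section~\ref{singular} deals with realizable targets and finite samples. Section~\ref{lowerbound} turns to the ELBO and ends with the limitations of our results.

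\section{Learning a Target Distribution on a Singular Model}\label{setting}

We follow the notation of \citet{ay2025}. The visible units have $N\ge2$ states $x$, and $\cP_V$ is the set of strictly positive distributions on these states. It is open in the affine space $\cA$ of vectors with sum one, which has dimension $d=N-1$. For vectors $A,B$ with sum zero, the Fisher-Rao metric is
\[
 \langle A,B\rangle_p=\sum_x\frac{A(x)B(x)}{p(x)} .
\]
We write $\|A\|_p$ for its norm and $|A|$ for the Euclidean norm, so that $|A|\le\|A\|_p$. Distances are Euclidean unless stated otherwise, and $\ell$ is Lebesgue measure on $\bR$. Constants $C$ may change from line to line.

Given a target $p^\ast\in\cP_V$, maximizing the evidence amounts to minimizing
\[
 \cL(p)=D(p^\ast\|p)=\sum_xp^\ast(x)\ln\frac{p^\ast(x)}{p(x)} .
\]
The sublevel sets of $\cL$ are compact subsets of $\cP_V$, and
\begin{equation}\label{basic}
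 d\cL_p(A)=\langle p-p^\ast,A\rangle_p,\qquad
 \tfrac12|p-p^\ast|^2\le\cL(p)\le\|p-p^\ast\|_p^2 .
\end{equation}
The two inequalities follow from Pinsker's inequality and from $\ln u\le u-1$. On the full simplex, the natural gradient flow is therefore
\begin{equation}\label{ideal}
 \dot\sigma=p^\ast-\sigma,\qquad \sigma(t)=p^\ast+e^{-t}(\sigma(0)-p^\ast).
\end{equation}

Now let $\cM_V\subseteq\cP_V$ be a model. A point is \emph{non-singular} if the model is a $C^2$ submanifold near it. The flow may reach singular points in finite time, and it may reach limits of the model that correspond to infinite weights. We therefore work on the closure $\cN$ of $\cM_V$ in $\cP_V$. The tangent cone $C_p\cN$ consists of all limits of $c_i(p_i-p)$ with $c_i\ge0$ and $p_i\to p$ in $\cN$. Define the \emph{slope} and the \emph{speed} by
\[
 s(p)=\max\{\langle p^\ast-p,A\rangle_p: A\in C_p\cN,\ \|A\|_p\le1\},
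 \qquad
 v(p)=\lim_{\delta\to0}\ \inf_{p'\in\cN,\,|p'-p|<\delta}s(p').
\]
The function $v$ is lower semicontinuous. In non-singular points, both $s$ and $v$ equal the norm of the natural gradient. We call $p$ \emph{stationary} if $s(p)=0$, which means that no direction within the model decreases $\cL$ to first order.

\begin{definition}
A \emph{learning curve} is a locally absolutely continuous curve $\sigma:[0,t_1)\to\cN$, where $0<t_1\le\infty$, such that for almost all $t$
\begin{equation}\label{curve}
 -\frac{d}{dt}\cL(\sigma(t))=\|\dot\sigma(t)\|_{\sigma(t)}^2=v(\sigma(t))^2 .
\end{equation}
\end{definition}

These are the curves of maximal slope of metric analysis \citep{ags2008,dil2015}. On the non-singular part, (\ref{curve}) is equivalent to $\dot\sigma=-\grad^{\cM_V}\cL$. Learning curves need not be unique at singular points, and our results apply to all of them. Note that $v(p)\le\|p^\ast-p\|_p$. A learning curve thus never moves faster than the flow (\ref{ideal}) does at the same point, and no speed is gained by a change of the time scale.

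We measure the duration of learning by
\[
 T(p^\ast,\eps)=\sup_\sigma\ \ell\{t: v(\sigma(t))>\eps\},
\]
where the supremum runs over all learning curves, with all initial points. This is the total time during which the model still offers a slope of size $\eps$. It includes all later periods in which the speed rises above $\eps$ again. In particular, it bounds the time needed to reach $v\le\eps$.

\section{Geometric Preliminaries}\label{prelim}

A set is \emph{tame} if it can be defined by a first-order formula built from real constants, sums, products, inequalities and the exponential function. A map is tame if its graph is. A family of sets $(\Sigma_\tau)$ is tame if $\{(\tau,z):z\in\Sigma_\tau\}$ is. Images, closures, tangent spaces and suprema of tame objects are tame. Hence $\cM_V$ is tame for Bayesian networks with arbitrary probability tables, sigmoid belief networks, Boltzmann machines, and networks of any depth with logistic, $\tanh$, ReLU or softmax units. No bound on the weights is needed. \emph{Throughout this article, we assume that $\cM_V$ is tame.}

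By the theorem of \citet{wilkie1996}, the tame sets form an o-minimal structure. We use the following standard consequences \citep{dries1996,loi1998}.
\begin{enumerate}
\item[(T1)] \emph{Dimension.} Tame maps do not increase dimension. If $\Sigma$ is tame and non-empty, then $\overline\Sigma\setminus\Sigma$ has smaller dimension than $\Sigma$, and so has the set of discontinuities of a tame function on $\Sigma$. Only finitely many level sets of a tame function $\Sigma\to\bR$ have the same dimension as $\Sigma$. A tame subset of $\bR^d$ is a null set if and only if its dimension is less than $d$.
\item[(T2)] \emph{Choice.} From a tame family of non-empty sets $\Sigma_\tau$ one can choose points $z(\tau)\in\Sigma_\tau$ by a tame map.
\item[(T3)] \emph{Uniform finiteness.} In a tame family of subsets of $\bR$, the number of connected components is bounded. In a tame family of maps from subsets of $\bR$ to $\bR^N$, each domain splits into a bounded number of points and open intervals such that, on each interval, the map is $C^1$ and has monotone coordinates.
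\item[(T4)] \emph{Stratification.} The set $\cN$ is a finite disjoint union of tame $C^2$ submanifolds, the \emph{strata}, which satisfy Whitney's condition (a): if points $p_i$ of a stratum $S'$ converge to a point $p$ of a stratum $S$, then every limit of the spaces $T_{p_i}S'$ contains $T_pS$.
\end{enumerate}

Fix such a stratification. For $p$ in a stratum $S$, let $\Pi_p$ be the Fisher-Rao orthogonal projection onto $T_pS$, and put
\[
 a(p)=\|\Pi_p(p^\ast-p)\|_p .
\]
We write $a(p;z)$ and $s(p;z)$ when the target $p^\ast$ is replaced by $z\in\cA$. Both functions are tame, and both are $1$-Lipschitz in $z$ with respect to $\|\cdot\|_p$.

\begin{proposition}\label{existence}
We have $a\le v\le s$ on $\cN$. Every learning curve satisfies $\dot\sigma=\Pi_\sigma(p^\ast-\sigma)$ almost everywhere. Every point of $\cN$ is the initial point of a learning curve defined on $[0,\infty)$.
\end{proposition}

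This follows from known arguments, which we recall in Appendix~\ref{appexist}. We next consider the pairs consisting of a point and a target for which that point is critical on its stratum:
\[
 \Gamma_S=\{(p,z)\in S\times\cA:\Pi_p(z-p)=0\},\qquad \Gamma=\bigcup_S\Gamma_S .
\]
The fibres of $\Gamma_S$ over $S$ are affine spaces of dimension $d-\dim S$. Thus \emph{every} $\Gamma_S$ is a tame $C^1$ manifold of dimension $d$. The property of the Fisher-Rao metric mentioned in the introduction now reads as follows. For any $p\in\cN$,
\begin{equation}\label{backward}
 z:=p^\ast-\Pi_p(p^\ast-p)\quad\text{satisfies}\quad (p,z)\in\Gamma,\qquad |z-p^\ast|\le\|z-p^\ast\|_p=a(p).
\end{equation}

Our last tool is a standard estimate for tubes.

\begin{lemma}\label{tube}
Let $(\Sigma_\tau)$ be a tame family of subsets of $\bR^d$ of dimension less than $d$. There is a constant $C$ such that, for every Gaussian vector $Y$ with arbitrary mean and covariance $\varsigma^2I$, all $\tau$ and all $\lambda>0$,
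\[
 \bP\big(\dist(Y,\Sigma_\tau)\le\lambda\big)\le C\lambda/\varsigma .
\]
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis. Put $\Sigma^0=\overline{\Sigma_\tau}$ and $\Sigma^i=\Sigma^{i-1}+[-\lambda,\lambda]e_i$. By (T3), the intersection of $\Sigma^{i-1}$ with a line parallel to $e_i$ has at most $k$ components, where $k$ does not depend on $\tau$, $\lambda$ or the line. On each such line, $\Sigma^i\setminus\Sigma^{i-1}$ therefore has length at most $2k\lambda$. Conditioning on the other coordinates of $Y$ gives $\bP(Y\in\Sigma^i\setminus\Sigma^{i-1})\le2k\lambda/\varsigma$. The claim follows because $\Sigma^0$ is a null set and $\Sigma^d$ contains the tube.
\end{proof}

\section{The Duration of Plateaus}\label{plateaus}

We first bound the time of learning, for a fixed target, by the size of the set of nearly critical points. The functions $u_x(p)=2\sqrt{p(x)}$ embed $\cP_V$ isometrically into the cube $[0,2]^N$. For a tame set $W\subseteq\cN$, define
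\[
 Z(p^\ast,\lambda)=\{p\in W:a(p)\le\lambda\},\qquad
 w(p^\ast,\lambda)=\sum_x\ell\big(u_x(Z(p^\ast,\lambda))\big)\ \le\ 2N .
\]
We call $w$ the \emph{width}. It is a measurable function of $p^\ast$ by Fubini's theorem.

\begin{lemma}\label{width}
There is a constant $k$, independent of $p^\ast$ and $\lambda$, such that
\begin{equation}\label{values}
 \ell\big(\cL(Z(p^\ast,\lambda))\big)\le k\lambda\,w(p^\ast,\lambda).
\end{equation}
Moreover, let $\kappa>0$, and let $\sigma$ be a locally absolutely continuous curve in $W$ with $-\frac{d}{dt}\cL(\sigma)\ge\kappa\,v(\sigma)^2$ almost everywhere. Then
\begin{equation}\label{time}
 \ell\{t:v(\sigma(t))>\eps\}\le\frac{4k}{\kappa}\sum_{j\ge1}\frac{w(p^\ast,2^j\eps)}{2^j\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z(p^\ast,\lambda)$. By (T2), we can choose for each $c\in\cL(Z)$ a point $\gamma(c)\in Z$ with $\cL(\gamma(c))=c$, by a map that is tame in $(p^\ast,\lambda,c)$. By (T3), $\cL(Z)$ consists of finitely many points and at most $k$ open intervals on each of which $\gamma$ is $C^1$, stays in one stratum, and has monotone coordinates. On such an interval, $\gamma'$ is tangent to the stratum, so (\ref{basic}) gives
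\[
 1=d\cL(\gamma')\le a(\gamma)\,\|\gamma'\|_\gamma\le\lambda\sum_x|(u_x\circ\gamma)'| .
\]
Each $u_x\circ\gamma$ is monotone and takes values in $u_x(Z)$. Integration shows that the interval has length at most $\lambda w(p^\ast,\lambda)$. This proves (\ref{values}).

Now let $E$ be the set of times with $\lambda/2<v(\sigma(t))\le\lambda$. Since $a\le v$, we have $\sigma(E)\subseteq Z$. The function $F=\cL\circ\sigma$ is monotone and locally absolutely continuous, and hence
\[
 \frac{\kappa\lambda^2}{4}\,\ell(E)\le\int_E|F'|\,dt=\ell(F(E))\le k\lambda\,w(p^\ast,\lambda).
\]
Summing over $\lambda=2^j\eps$ proves (\ref{time}).
\end{proof}

With $W=\cN$ and $w\le2N$, we recover the classical bound
\begin{equation}\label{worst}
 T(p^\ast,\eps)\le 8kN/\eps\qquad\text{for all }p^\ast .
\end{equation}
The exponent cannot be improved uniformly over all models and targets. If $\cL$ equals a constant plus $u^m$ in a regular coordinate $u$ on a curve, with $m\ge3$, then the time is at least of order $\eps^{-(m-2)/(m-1)}$. Our main theorem shows that averaging over the target reduces the bound exponentially. Expectations of $T$ are upper expectations, as we bound $T$ by a measurable function.

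\begin{theorem}\label{main}
For every tame model there is a constant $C$ with the following property. Let $p^\ast$ be random, with density at most $R$ with respect to the uniform distribution on $\cP_V$. Then, for all $\lambda>0$ and $0<\eps\le1$,
\begin{equation}\label{sard}
 \bE\ \ell\{\cL(p):p\in\cN,\ v(p)\le\lambda\}\le CR\,\lambda^2
\end{equation}
and
\begin{equation}\label{noplateau}
 \bE\,T(p^\ast,\eps)\le CR\left(1+\ln\frac1\eps\right).
\end{equation}
\end{theorem}

\begin{proof}
Take $W=\cN$. For a state $x$ and $u\in[0,2]$, let
\[
 \Sigma_{x,u}=\{z\in\cA:\text{ there is }p\text{ with }(p,z)\in\Gamma\text{ and }u_x(p)=u\}.
\]
This is the projection of a level set of a tame function on $\Gamma$, and $\dim\Gamma=d$. By (T1), $\dim\Sigma_{x,u}<d$ for all but finitely many $u$. Omitting these values, we obtain a tame family to which Lemma~\ref{tube} applies.

If $u\in u_x(Z(p^\ast,\lambda))$, then (\ref{backward}) shows that $\dist(p^\ast,\Sigma_{x,u})\le\lambda$. The uniform distribution on $\cP_V$ is bounded by a constant multiple of a standard Gaussian distribution on $\cA$. Therefore
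\begin{equation}\label{meanwidth}
 \bE\,w(p^\ast,\lambda)\le\sum_x\int_0^2\bP\big(\dist(p^\ast,\Sigma_{x,u})\le\lambda\big)\,du\le CR\lambda .
\end{equation}
Together with (\ref{values}) and $a\le v$, this gives (\ref{sard}).

Now apply (\ref{time}) with $\kappa=1$. Its right-hand side does not depend on the curve, so it bounds $T(p^\ast,\eps)$. The sum has at most $\log_2(1/\eps)$ terms with $2^j\eps\le1$, and by (\ref{meanwidth}) each has expectation at most $CR$. The remaining terms add up to at most $4N$. Since $R\ge1$, this proves (\ref{noplateau}).
\end{proof}

By (\ref{ideal}), we have $T(p^\ast,\eps)\ge\ln(1/\eps)-O(1)$ on the full simplex, so the order in (\ref{noplateau}) is optimal. The proof uses two facts about $\Gamma$ only, namely that it is tame and has dimension $d$. This is why no invariant of the singularities enters the order of the bound.
\medskip

We now describe where a learning curve spends its time for an individual target. Part (a) of the next theorem is a version of the genericity results of \citet{dil2016}, and we include a short proof based on (\ref{backward}). It rules out, for almost all targets, that the slope tends to zero along a sequence whose limit is not stationary. This can happen for special objective functions \citep{levin2023}.

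\begin{theorem}\label{generic}
There is a closed tame set $\cB\subseteq\cA$ of dimension less than $d$ such that the following holds for each $p^\ast\in\cP_V\setminus\cB$, with positive constants $\delta,C$ that depend on $p^\ast$.

\noindent{\bf (a)} There are finitely many stationary points. If $v(p)<\delta$, then one of them, $\hat p$, satisfies
\[
 |p-\hat p|\le Cv(p),\qquad|\cL(p)-\cL(\hat p)|\le Cv(p)^2 .
\]
{\bf (b)} For $0<\eps\le1$, each learning curve spends a total time of at most $C(1+\ln(1/\eps))$ at distance more than $\eps$ from the set of stationary points.
\smallskip

\noindent{\bf (c)} Each learning curve defined on $[0,\infty)$ converges exponentially fast to a stationary point.
\end{theorem}

\begin{proof}
(a) For each stratum $S$, consider the projection $(p,z)\mapsto z$ and the images of the following three sets: its critical points in $\Gamma_S$, the set $\overline{\Gamma_S}\setminus\Gamma_S$ with the closure taken in $\bR^N\times\cA$, and the discontinuities of the function $s(p;z)$ on $\Gamma_S$. These images have dimension less than $d$ by Sard's theorem and (T1). Let $\cB$ be the closure of their union over all $S$.

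Let $p^\ast\notin\cB$. Over a neighbourhood of $p^\ast$, each projection $\Gamma_S\to\cA$ is a local diffeomorphism. It is also proper there, because $\cP_V$ is bounded and no point of $\overline{\Gamma_S}\setminus\Gamma_S$ lies over this neighbourhood. Hence, over a small closed ball $U$ around $p^\ast$, the set $\Gamma$ is the union of the graphs of finitely many $C^1$ maps $z\mapsto p_j(z)$. Each of them takes values in one stratum, and $s(p_j(z);z)$ is continuous in $z$. Shrink $U$ and choose $\delta$ below its radius so that, for each $j$, either $p_j(p^\ast)$ is stationary or $s(p_j(z);z)\ge2\delta$ on $U$.

Suppose that $s(p)<\delta$, and define $z$ by (\ref{backward}). Then $|z-p^\ast|\le s(p)$, so that $z\in U$ and $p=p_j(z)$ for some $j$. Since $s(p;z)\le s(p)+a(p)<2\delta$, the point $\hat p=p_j(p^\ast)$ is stationary. As $p_j$ is Lipschitz, $|p-\hat p|\le Cs(p)$. For $\tau\in[0,1]$, put $z_\tau=p^\ast+\tau(z-p^\ast)$ and $\gamma(\tau)=p_j(z_\tau)$. The vector $z_\tau-\gamma$ is orthogonal to $\gamma'$, and so
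\[
 \Big|\frac{d}{d\tau}\cL(\gamma)\Big|=|\langle\gamma-p^\ast,\gamma'\rangle_\gamma|=|\langle z_\tau-p^\ast,\gamma'\rangle_\gamma|\le C|z-p^\ast|^2 .
\]
This proves both inequalities with $s$ in place of $v$. In particular, every stationary point is one of the points $p_j(p^\ast)$. If $v(p)<\delta$, choose a sequence converging to $p$ along which $s$ tends to $v(p)$, pass to a subsequence with constant $\hat p$, and take limits.

(b) For $\lambda<\delta$, part (a) shows that the values of $\cL$ on $\{v\le\lambda\}$ have measure at most $C\lambda^2$. As in Lemma~\ref{width}, the time spent with $\lambda/2<v\le\lambda$ is then at most $C$. The time spent with $v>\delta/4$ is bounded by (\ref{worst}). Hence $T(p^\ast,\eps)\le C(1+\ln(1/\eps))$. By (a), a point at distance more than $\eps$ from the stationary points has $v\ge\min(\delta,\eps/C)$, and (b) follows.

(c) The loss decreases to a limit $\cL_\infty$, and $\int v(\sigma)^2dt<\infty$. By (a), $\cL_\infty$ is the value of $\cL$ in a stationary point. For large $t$ it is the stationary value closest to $\cL(\sigma(t))$, so that $\cL(\sigma)-\cL_\infty\le Cv(\sigma)^2$. Here we use (a) if $v<\delta$, and the inequality is immediate if $v\ge\delta$. By (\ref{curve}), $\cL(\sigma(t))-\cL_\infty$ decays exponentially. The length of $\sigma$ on $[t,t+1]$ is at most $(\cL(\sigma(t))-\cL_\infty)^{1/2}$, so $\sigma$ converges exponentially fast. Its limit has $v=0$ by lower semicontinuity and is therefore stationary by (a).
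\end{proof}

We apply this to the networks for which the plateau problem was raised. Let the states be pairs $(\xi,y)$, where $\xi$ ranges over a finite set $\Xi$ of input vectors and $y\in\{0,1\}$. A distribution $p\in\cP_V$ is described by its input marginal and its logit function $f_p(\xi)=\ln(p(\xi,1)/p(\xi,0))$. Let $\varphi$ be a tame continuous activation function that is not a polynomial. The perceptron with $m$ hidden units consists of all $p$ with
\[
 f_p(\xi)=\sum_{j=1}^mc_j\,\varphi(w_j\cdot\xi+b_j),
\]
and we denote its closure by $\cN_m$. The subset $\cN_{m-1}$ contains all networks in which two units coincide or one unit has output weight zero.

\begin{corollary}\label{perceptron}
For almost every target $p^\ast\notin\cN_{m-1}$, there are a neighbourhood $U$ of $\cN_{m-1}$ in $\cN_m$ and a number $t_0$ such that no learning curve on $\cN_m$ spends a total time of more than $t_0$ in $U$.
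\end{corollary}

\begin{proof}
Let $p\in\cN_{m-1}$. Without leaving $\cN_m$, we can change the input marginal of $p$ freely, and we can add to $f_p$ any real multiple of a function $\varphi(w\cdot\xi+b)$. These functions span $\bR^\Xi$ \citep{leshno1993}. Thus $C_p\cN_m$ contains lines that span the tangent space of $\cP_V$. If $p$ were stationary, we would have $d\cL_p=0$ and hence $p=p^\ast$. So the finitely many stationary points have positive distance from $\cN_{m-1}$, and Theorem~\ref{generic}(b) applies.
\end{proof}

For the Euclidean gradient in the weights, with smooth $\varphi$, the critical lines of \citet{fukumizu2000} lie over $\cN_{m-1}$, and the time spent near them is unbounded.

\section{The Natural Gradient Near a Singular Target}\label{singular}

In the theory of overparametrized models, the target lies in the model and is often one of its singular points. Such targets may all belong to the exceptional set $\cB$. We therefore prove a second estimate, which holds for every target. It shows that a learning curve follows the unconstrained flow (\ref{ideal}) at all but boundedly many scales of the loss.

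Fix a compact tame set $K\subseteq\cP_V$. For $p^\ast\in K$ and $c>0$, define
\[
 \omega(c)=\sup\left\{\frac{\|(I-\Pi_p)(p^\ast-p)\|_p}{\|p^\ast-p\|_p}\ :\ p\in\cN\cap K,\ \cL(p)=c\right\},
\]
with $\omega(c)=0$ if there is no such $p$. By Proposition~\ref{existence}, a learning curve in $K\setminus\{p^\ast\}$ satisfies
\begin{equation}\label{deviation}
 \|\dot\sigma-(p^\ast-\sigma)\|_\sigma\le\omega(\cL(\sigma))\,\|p^\ast-\sigma\|_\sigma
\end{equation}
almost everywhere. The fact that secants become tangent near a point of an analytic set goes back to \citet{whitney1965}. Part (a) below is an integrated form of this fact, uniform in the target.

\begin{theorem}\label{universal}
{\bf (a)} There is a constant $C$ such that, for all $p^\ast\in K$,
\begin{equation}\label{angle}
 \int_0^\infty\omega(c)\,\frac{dc}{c}\le C .
\end{equation}
For each $\eta>0$, the set $\{\ln c:\omega(c)>\eta\}$ consists of at most $C$ intervals, of total length at most $C/\eta$.
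\smallskip

\noindent{\bf (b)} For every $p^\ast\in\cN$ there is $c_0>0$ with the following property. For each learning curve on $[0,\infty)$ with $0<\cL(\sigma(0))\le c_0$, there is a vector $A\ne0$ such that
\[
 \sigma(t)=p^\ast+e^{-t}A+o(e^{-t}),\qquad
 D(p^\ast\|\sigma(t))=\Big(\tfrac12\|A\|_{p^\ast}^2+o(1)\Big)e^{-2t}.
\]
\end{theorem}

\begin{proof}
(a) For each $c$ with $\omega(c)>0$, choose $\gamma(c)\in\cN\cap K$ with $\cL(\gamma(c))=c$ such that the quotient $\beta$ in the definition of $\omega$ is at least $\omega(c)/2$. By (T2), the choice can be made tame in $(p^\ast,c)$. Write $\gamma-p^\ast=re$ with $r>0$ and $|e|=1$. By (T3), the domain consists of finitely many points and at most $k$ open intervals on each of which $\gamma$ is $C^1$ and stays in one stratum, and $e$ has monotone coordinates. The number $k$ does not depend on $p^\ast$. In particular, $\int|e'|\,dc\le2kN$.

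On $K$, the Fisher-Rao norms are uniformly equivalent to the Euclidean norm. The vector $\gamma'=r'e+re'$ is tangent to the stratum. Applying $I-\Pi_\gamma$ to it gives $\beta|r'|\le Cr|e'|$, and hence $\beta|\gamma'|\le Cr|e'|$. By (\ref{basic}), we also have $1=d\cL(\gamma')\le Cr|\gamma'|$ and $r^2\le2c$. It follows that
\[
 \omega(c)\le2\beta\le Cr\beta|\gamma'|\le Cr^2|e'|\le Cc\,|e'| .
\]
Integration proves (\ref{angle}). The second claim follows from (\ref{angle}) and (T3).

(b) Let $K=\{\cL\le1\}$. The bounded tame function $\omega$ has a limit as $c\to0$, and this limit is zero by (\ref{angle}). Choose $c_0\le1$ with $\omega\le1/2$ on $(0,c_0]$. Then
\begin{equation}\label{local}
 a(p)^2\ge\tfrac34\|p^\ast-p\|_p^2\ge\tfrac34\cL(p)\qquad\text{for all }p\in\cN\text{ with }\cL(p)\le c_0 .
\end{equation}
Since $|\dot\sigma|\le C|\sigma-p^\ast|$, the curve does not reach $p^\ast$ in finite time. By (\ref{local}), $-\frac{d}{dt}\ln\cL(\sigma)\ge3/4$. A change of variables gives
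\[
 \int_0^\infty\omega(\cL(\sigma(t)))\,dt\le\frac43\int_0^{c_0}\omega(c)\,\frac{dc}c<\infty .
\]
Put $A(t)=e^t(\sigma(t)-p^\ast)$. By (\ref{deviation}), $|\dot A|\le C\omega(\cL(\sigma))|A|$. Thus $\ln|A(t)|$ is bounded and $\dot A$ is integrable, so that $A(t)$ converges to a vector $A\ne0$. The formula for the divergence follows from its Taylor expansion in $p^\ast$.
\end{proof}

Thus the straight trajectories of \citet{fujiwara1995} and the rate $e^{-2t}$ of \citet{datar2025} persist asymptotically in every tame model. They even persist at targets that can only be reached with infinite weights.
\medskip

In applications, the target is the empirical distribution $p_n^\ast$ of $n$ independent samples from a true distribution $p^\circ\in\cN$. It then lies at distance of order $n^{-1/2}$ from a point that may be singular. The two preceding arguments can be combined to cover this case.

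\begin{theorem}\label{samples}
For every $p^\circ\in\cN$ there are positive constants $c_1,\delta,C$ with the following property. Let $G_n$ be the event $|p_n^\ast-p^\circ|\le\delta$, whose complement has exponentially small probability. On $G_n$, let $T_n$ be the supremum of $\ell\{t:v(\sigma(t))>1/n\}$ over all learning curves for the target $p_n^\ast$ with $D(p^\circ\|\sigma(0))\le c_1$. Then
\[
 \bE\,[\,T_n\,1_{G_n}]\le C\ln n\qquad\text{for all }n\ge2 .
\]
On $G_n$, every point $p$ of such a curve with $v(p)\le1/n$ satisfies $|p-p^\circ|\le C(|p_n^\ast-p^\circ|+1/n)$.
\end{theorem}

\begin{proof}
Choose $c_0$ such that (\ref{local}) holds for the target $p^\circ$. Put $c_1=c_0/4$ and $W=\{p\in\cN:D(p^\circ\|p)\le c_0\}$. Let $\delta$ be so small that, on $G_n$, the entries of $p_n^\ast$ are bounded away from zero and $|D(p_n^\ast\|p)-D(p^\circ\|p)|\le c_0/4$ for all $p\in W$. The claim on $\bP(G_n)$ is Hoeffding's inequality. Along the curves under consideration, $D(p_n^\ast\|\sigma)\le c_0/2$. Hence $D(p^\circ\|\sigma)\le3c_0/4$ as long as $\sigma$ is in $W$, and so $\sigma$ never leaves $W$.

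Put $\Delta=|p_n^\ast-p^\circ|$. By (\ref{local}) and the Lipschitz property of $a$,
\[
 a(p;p_n^\ast)\ge a(p;p^\circ)-C\Delta\ge\tfrac12|p-p^\circ|-C\Delta\qquad\text{for }p\in W .
\]
This proves the last claim of the theorem. It also gives a constant $C_1$ such that
\begin{equation}\label{confine}
 |u_x(p)-u_x(p^\circ)|\le C_1(\lambda+\Delta)\qquad\text{for }p\in Z(p_n^\ast,\lambda).
\end{equation}

We next show that, for $\lambda\ge1/n$, $r\ge0$ and each set $\Sigma_{x,u}$ of dimension less than $d$,
\begin{equation}\label{lattice}
 \bP\big(G_n,\ \Delta\ge r,\ \dist(p_n^\ast,\Sigma_{x,u})\le\lambda\big)\le C\lambda\sqrt n\,e^{-nr^2/4}.
\end{equation}
By Stirling's formula and (\ref{basic}), each possible value $z$ of $p_n^\ast$ with $r\le|z-p^\circ|\le\delta$ has probability at most
\[
 Cn^{-d/2}e^{-nD(z\|p^\circ)}\le Cn^{-d/2}e^{-nr^2/4}e^{-n|z-p^\circ|^2/4}.
\]
These values lie on a lattice in $\cA$ whose cells have volume proportional to $n^{-d}$ and diameter at most $C/n$. For $z'$ in the cell of $z$, we have $e^{-n|z-p^\circ|^2/4}\le Ce^{-n|z'-p^\circ|^2/8}$. Summing over cells bounds the left-hand side of (\ref{lattice}) by
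\[
 Ce^{-nr^2/4}\ \bP\big(\dist(Y,\Sigma_{x,u})\le\lambda+C/n\big),
\]
where $Y$ is Gaussian on $\cA$ with mean $p^\circ$ and covariance $(4/n)I$. Lemma~\ref{tube} now gives (\ref{lattice}).

We estimate the mean width as in (\ref{meanwidth}), for $\lambda\ge1/n$. The values $u$ with $|u-u_x(p^\circ)|\le2C_1\lambda$ contribute at most $4C_1\lambda$ for each $x$. By (\ref{confine}), any other value $u$ can belong to $u_x(Z(p_n^\ast,\lambda))$ only if $\Delta\ge|u-u_x(p^\circ)|/(2C_1)$. Therefore (\ref{lattice}) yields
\[
 \bE\,[\,w(p_n^\ast,\lambda)1_{G_n}]\le C\lambda+C\lambda\sqrt n\int_{\bR}e^{-nu^2/(16C_1^2)}\,du\le C\lambda .
\]
Inserting this and $w\le2N$ into (\ref{time}), with $\eps=1/n$, completes the proof.
\end{proof}

The natural gradient thus reaches the statistical accuracy $n^{-1/2}$ in logarithmic time. For comparison, the EM algorithm needs a power of $n$ iterations in overspecified Gaussian mixtures \citep{dwivedi2020}.

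\section{The Speed of Learning with the Evidence Lower Bound}\label{lowerbound}

We now add hidden units $H$ with finitely many states. Let $\cM$ be a model of strictly positive joint distributions, let $\pi_V$ be the marginalization map, and let $\cM_V=\pi_V(\cM)$. For a recognition model $q(x_H|x_V)$, we have
\[
 \ELBO(q,p)=\sum_{x_V,x_H}p^\ast(x_V)\,q(x_H|x_V)\ln\frac{p(x_V,x_H)}{q(x_H|x_V)} .
\]
An \emph{ELBO curve} is a solution of $\dot\gamma=\grad^{\cM}_\gamma\ELBO(q_t,\cdot)$, where the gradient refers to the Fisher-Rao metric of the joint distributions and $q_t$ may depend on time. We speak of \emph{exact recognition} if $q_t$ is the conditional distribution of $\gamma(t)$.

A point $p\in\cM$ is \emph{admissible} if $p$ and $\pi_V(p)$ are non-singular and the differential
\[
 J_p=d\pi_V:T_p\cM\to T_{\pi_V(p)}\cM_V
\]
is surjective. In the full joint simplex, the kernel of $d\pi_V$ is called vertical. Its orthogonal complement is called horizontal, and $d\pi_V$ is an isometry on it. The model is \emph{cylindrical} in $p$ if $T_p\cM$ is the sum of a vertical and a horizontal subspace \citep{ay2020}. For admissible $p$, let $\kappa(p)\in(0,1]$ be the smallest eigenvalue of $J_pJ_p^\ast$. The eigenvalues of this operator are the fractions of observed information that govern the local rate of the EM algorithm \citep{dempster1977}, and part (b) below is the corresponding statement for the flow.

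\begin{proposition}\label{transfer}
{\bf (a)} Let $\gamma$ be an ELBO curve of admissible points. If $\cM$ is cylindrical, then $\pi_V\circ\gamma$ is a learning curve, so that all results of Sections~\ref{plateaus} and~\ref{singular} apply to it. For general $\cM$, the time bounds of Theorems~\ref{main} and~\ref{samples}, multiplied by $1/\kappa_0$, hold for the projections of all such curves with exact recognition and $\kappa(\gamma(t))\ge\kappa_0$.
\smallskip

\noindent{\bf (b)} Let $p$ be admissible with $\pi_V(p)=p^\ast$. With exact recognition, the slowest non-zero rate of the linearized flow in $p$ is $\kappa(p)$. It equals the rate $1$ of the trajectories in Theorem~\ref{universal}(b) if and only if $\cM$ is cylindrical in $p$.
\end{proposition}

\begin{proof}
For cylindrical $\cM$, admissible $p$ and any $q$, \citet[Section 5]{ay2025} prove that $d\pi_V(\grad_p^{\cM}\ELBO(q,\cdot))=-\grad^{\cM_V}_{\pi_V(p)}\cL$. This gives the first claim.

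With exact recognition, the gap between the evidence and the ELBO attains its minimum zero in $\gamma(t)$, so its gradient vanishes there. Hence
\[
 \dot\gamma=-\grad^{\cM}(\cL\circ\pi_V)=-J^\ast\grad^{\cM_V}\cL .
\]
For $\sigma=\pi_V\circ\gamma$, this implies $-\frac d{dt}\cL(\sigma)\ge\kappa_0v(\sigma)^2$. Thus (\ref{time}) holds with $\kappa=\kappa_0$, which proves the rest of (a).

The Hessian of $\cL$ in $p^\ast$ is the Fisher-Rao metric. The linearized flow in (b) is therefore given by $-J_p^\ast J_p$, whose non-zero eigenvalues are those of $-J_pJ_p^\ast$. We have $\kappa(p)=1$ exactly if $J_p$ is isometric on the orthogonal complement of its kernel. This holds exactly if that complement is horizontal.
\end{proof}

One might hope that non-cylindrical models only lose a constant factor. The following theorem shows that this is false for the generative networks used in Helmholtz machines. In a \emph{sigmoid belief network}, the units take values in $\{0,1\}$ and form a directed acyclic graph, and each unit is active with a probability given by the logistic function of an affine function of its parents.

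\begin{theorem}\label{elbo}
Let $\cM$ be a sigmoid belief network in which the visible units have no children and two visible units have a common parent. For almost every target there is $\eps>0$ such that the time
\[
 \ell\{t:v(\pi_V(\gamma(t)))>\eps\}
\]
is unbounded over the ELBO curves $\gamma$ with exact recognition. It tends to infinity as $\gamma(0)$ approaches a certain point of $\cM$.
\end{theorem}

\begin{proof}
Let $p\in\cM$ have zero weights and zero hidden biases, and let its visible biases reproduce the means of the visible units under $p^\ast$. Write $\mu_i$ for the mean of unit $i$ under $p$. The derivatives of $\ln p$ with respect to the parameters are $x_i-\mu_i$ and $(x_i-\mu_i)x_h$, where $h$ is a parent of $i$ and hence hidden. The derivatives of $-\cL\circ\pi_V$ are the expectations of these functions under $p^\ast(x_V)p(x_H|x_V)$. Under this distribution, unit $i$ has mean $\mu_i$, and each hidden unit is independent of all other units. All these expectations vanish, so $p$ is a rest point of the flow.

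Let $h$ be a common parent of the visible units $i$ and $j$. For small $\alpha$ and $\beta$, change the parameters of $i$ and $j$ so that their activation probabilities become $\mu_i+\alpha(2x_h-1)$ and $\mu_j+\beta(2x_h-1)$. The visible distribution becomes
\[
 p(x_V)\left(1+\alpha\beta\,\frac{(x_i-\mu_i)(x_j-\mu_j)}{\mu_i(1-\mu_i)\,\mu_j(1-\mu_j)}\right).
\]
Thus $\cM_V$ contains a line segment with $\pi_V(p)$ in its interior. The derivative of $\cL$ along this segment in $\pi_V(p)$ is a non-zero multiple of the covariance of $x_i$ and $x_j$ under $p^\ast$. For almost every target, $\pi_V(p)$ is therefore not stationary, and $v(\pi_V(p))>0$ by Theorem~\ref{generic}(a). By lower semicontinuity, $v\circ\pi_V>\eps$ on a neighbourhood of $p$, for some $\eps>0$. The Fisher information matrix of the joint model is positive definite, so the flow is smooth. Its exit time from this neighbourhood tends to infinity as $\gamma(0)\to p$.
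\end{proof}

In the same networks, the corresponding time for the natural gradient of the evidence is $O(\ln(1/\eps))$ from every initial point. The variational gap cannot explain the difference, because it is zero along the curves of Theorem~\ref{elbo}. The plateaus come from the metric of the joint model, which assigns positive length to changes of the hidden units that are invisible to first order. Appendix~\ref{appchain} shows that they can have polynomial length.
\medskip

We close with two remarks on the scope of the results.

\begin{remark}
The proof of Theorem~\ref{main} also applies to least squares regression on $N$ fixed inputs. Replace $\cP_V$ by $\bR^N$ with the Euclidean metric, put $\cL(p)=\frac12|p-p^\ast|^2$ and $u_x(p)=p(x)$, and let $W$ be the part of the model in a fixed ball. If the labels $p^\ast$ carry independent Gaussian noise of variance $\varsigma^2$, then Lemma~\ref{tube} applies directly. For learning curves in $W$, it gives $\bE\,T(p^\ast,\eps)\le C(1+\varsigma^{-1}\ln(1/\eps))$ for every teacher network.
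\end{remark}

\begin{remark}
Several questions remain open. Our constants depend on the model, and we give no bound on them in terms of the size of the network. The results concern finite state spaces and continuous time, and explicit Euler steps in the weights need not follow a learning curve near a singularity. We do not claim that the limit is a global minimum. Finally, like any gradient flow, a learning curve can stay for a long time near a saddle point of $\cL$ on the model itself. Theorem~\ref{generic}(b) shows that, for almost every target, the curve must then come exponentially close to that point, but it does not bound the probability of this for a given initialization.
\end{remark}

\appendix

\section{The Evidence Versus Its Lower Bound on a Chain}\label{appchain}

Let $m\ge2$, and consider units $x_0,\dots,x_m\in\{-1,1\}$ of which only $x_0$ and $x_m$ are visible. Let $\cM$ consist of the distributions
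\[
 p_\theta(x)=2^{-(m+1)}\prod_{i=1}^m(1+\theta_ix_{i-1}x_i),\qquad\theta\in(-1,1)^m .
\]
With the edges directed away from a hidden unit, this is a sigmoid belief network of $\pm1$ units without biases. For $m=2$, it is a submodel of the non-cylindrical three-node example of \citet{ay2025}. The visible distribution is $(1+\rho x_0x_m)/4$ with $\rho=\theta_1\cdots\theta_m$. Let $\rho^\ast$ be the mean of $x_0x_m$ under $p^\ast$. Then $d\cL/d\rho=(\rho-\rho^\ast)/(1-\rho^2)$, and the Fisher information of $\rho$ is $1/(1-\rho^2)$. The natural gradient flow of the evidence is therefore
\[
 \dot\rho=\rho^\ast-\rho .
\]
The Fisher information matrix of $\cM$ is diagonal with entries $1/(1-\theta_i^2)$. Hence the ELBO curves with exact recognition satisfy
\begin{equation}\label{chain}
 \dot\theta_i=\frac{1-\theta_i^2}{1-\rho^2}\,(\rho^\ast-\rho)\prod_{j\ne i}\theta_j .
\end{equation}

\paragraph{Small initial weights.}
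Since $|\rho|\le|\theta_i|$, equation (\ref{chain}) gives $|\dot\theta_i|\le2\max_j|\theta_j|^{m-1}$. Suppose that $\max_j|\theta_j(0)|\le\delta\le1/4$. Then $\max_j|\theta_j(t)|\le2\delta$ for all $t\le2^{-m}\delta^{2-m}$. For $m\ge3$ and $\rho^\ast\ne0$, every small initialization thus leads to a plateau whose length is at least of order $\delta^{2-m}$.

Now let $\rho^\ast>0$, and let $\theta_i(0)=\delta$ for all $i$, with $(2\delta)^m\le\rho^\ast/2$. The coordinates stay equal and increase, so that $\dot\theta_i\ge\frac38\rho^\ast\delta^{m-1}$ throughout this period. The case $\rho^\ast<0$ follows by changing the sign of $\theta_1$. Hence the time during which the natural gradient of the ELBO itself has norm above $\eps$ can be of order $\eps^{-(m-2)/(m-1)}$, for every target with $\rho^\ast\ne0$. The logarithmic bound therefore also fails when the ELBO flow is measured by its own gradient.

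\paragraph{A realizable target.}
Let $p^\ast$ be uniform, and let all $\theta_i(0)$ be equal and positive. Their common value $\theta$ tends to zero and satisfies $\dot\theta=-(1+o(1))\theta^{2m-1}$. Thus $\theta^{2m-2}\sim1/((2m-2)t)$, and $\cL\sim\theta^{2m}/2$ is of order $t^{-m/(m-1)}$. Theorem~\ref{universal}(b) gives the order $e^{-2t}$ for the evidence.

\section{Proof of Proposition~\ref{existence}}\label{appexist}

The argument follows \citet{dil2015}. The inequality $v\le s$ holds by definition. If $p$ lies in the stratum $S$, then $T_pS\subseteq C_p\cN$, so that $a\le s$. Condition (a) in (T4) implies that $a$ is lower semicontinuous. Hence $a\le v$.

Let $\sigma$ be any absolutely continuous curve in $\cN$. For each stratum $S$, the set $\sigma^{-1}(S)$ has only countably many isolated points. At almost every time, $\dot\sigma$ therefore exists and is tangent to the stratum that contains $\sigma$. At such times,
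\begin{equation}\label{chainrule}
 \Big|\frac d{dt}\cL(\sigma)\Big|=|\langle\Pi_\sigma(p^\ast-\sigma),\dot\sigma\rangle_\sigma|\le a(\sigma)\|\dot\sigma\|_\sigma\le v(\sigma)\|\dot\sigma\|_\sigma .
\end{equation}
For a learning curve, equality holds throughout, $\cL$ is non-increasing, and $\|\dot\sigma\|_\sigma=v(\sigma)$. This forces $\dot\sigma=\Pi_\sigma(p^\ast-\sigma)$.

For existence, we use the following consequence of \citet[Proposition 2.2.3 and Theorem 2.3.3]{ags2008}. Let $\cL$ be continuous on a compact metric space, and let $\tilde v$ be the lower semicontinuous envelope of its descending slope. Suppose that along every absolutely continuous curve the change of $\cL$ is at most $\int\tilde v\,|\sigma'|\,dt$, where $|\sigma'|$ is the metric speed. Then every point is the initial point of a locally absolutely continuous curve on $[0,\infty)$ with
\[
 \cL(\sigma(0))-\cL(\sigma(t))=\frac12\int_0^t\big(|\sigma'|^2+\tilde v(\sigma)^2\big)\,d\tau\qquad\text{for all }t .
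\]
Given $p\in\cN$, apply this to the compact set $\cN\cap\{\cL\le\cL(p)+1\}$ with the Fisher-Rao distance of $\cP_V$. The descending slope is $s$. Hence $\tilde v\ge v$, with equality where $\cL<\cL(p)+1$, and the hypothesis follows from (\ref{chainrule}). The resulting curve from $p$ satisfies
\[
 \tfrac12\|\dot\sigma\|_\sigma^2+\tfrac12v(\sigma)^2=-\frac d{dt}\cL(\sigma)\le v(\sigma)\|\dot\sigma\|_\sigma
\]
almost everywhere. This implies (\ref{curve}). \qed

\end{document}
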